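# The Number of Passes for Logistic Regression in Randomly Ordered Datastreams

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schwiegelshohn and Sohler showed that logistic regression has no multiplicative approximation in one pass and sublinear space, and observed that a random input order does not help. Later summaries therefore restrict the data or change the objective. We show that neither is needed if a randomly ordered stream may be read a few times, and we determine how many. Fix the dimension $d$ and $\epsilon>0$, and consider arbitrary points with polynomially bounded integer coordinates. Then $d/2\pm O(\sqrt d)$ passes are necessary and sufficient to find a $(1+\epsilon)$-approximate logistic regression or perceptron classifier in polylogarithmic space with probability $2/3$.

For linear programming with a fixed number $d$ of variables we obtain an exact law. The best success probability with $p$ passes and polylogarithmic space tends to the probability that $d$ independent uniform variables on $[0,1]$ sum to at most $p$. For logistic regression in random order we also give an algorithm with $O(d\log(d/\epsilon))$ passes whose space and time are polynomial in the dimension.

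## 1 Introduction

Linear classifiers are commonly trained by shuffling a large dataset once and then scanning it a few times. The theory of data streams offers little support for this practice. The optimal logistic loss is $0$ on separable data and at least $\ln 2$ otherwise, so every multiplicative approximation has to detect separability. Schwiegelshohn and Sohler [24] showed that this takes linear space in one pass, and pointed out that the obstacle survives a random permutation of the input. They turned to a relaxed objective in which the points may be perturbed.

Allowing more passes over a worst-case order does not close the gap either. Even for linear programs in two variables, polylogarithmic space then requires $\Omega(\log n/\log\log n)$ passes [2]. In this paper we show that random order and multiple passes together make the unrelaxed problem feasible. The number of passes depends neither on the number of points nor on their margin or conditioning.

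Let $X$ be a multiset of $n$ points in $\{-\Delta,\dots,\Delta\}^d$. We multiply each point by its label, so a hyperplane $w$ classifies $x$ correctly if $\langle w,x\rangle>0$. With $\varphi(t):=\ln(1+e^{-t})$, the logistic loss and the perceptron loss are
$$L(w):=\sum_{x\in X}\varphi(\langle w,x\rangle),\qquad P(w):=|\{x\in X:\langle w,x\rangle\le 0\}|.$$
An adversary chooses $X$. The points are then permuted uniformly at random, and every pass sees the same permutation.

**Problem 1** (Approximate Linear Classification)**.** Fix one of the two losses and let $\mathrm{OPT}$ be its infimum over $\mathbb R^d$. If $X$ is separable, find a hyperplane that classifies all points correctly. Otherwise find a hyperplane with loss at most $(1+\epsilon)\mathrm{OPT}$.

In the separable case, scaling the output makes the logistic loss arbitrarily small. Our bounds are stated in terms of
$$\pi(m,p):=\mathbb P[U_1+\dots+U_m\le p],$$
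where the $U_i$ are independent and uniform on $[0,1]$.

**Theorem 1.** *Let $1\le p\le d$ and $\epsilon,\delta\in(0,1/2]$. For both losses there is a $(p+1)$-pass algorithm that solves Problem 1 on a randomly ordered stream with probability at least $\pi(d,p)-\delta$, using*
$$\left(\frac{d\log n}{\epsilon\delta}\right)^{O(d)}\log^{O(1)}\Delta$$
*bits. In particular, $\lceil d/2+\sqrt d\rceil+1$ passes suffice for success probability $2/3$, and $d+1$ passes suffice for $1-\delta$.*

The leading term $d/2$ is optimal. With about half as many passes, one has to store essentially the whole input.

**Theorem 2.** *Let $n$ be large enough in terms of $d$. Suppose a $p$-pass algorithm solves Problem 1 with probability $2/3$ on randomly ordered separable inputs with $\Delta=n^{O(1)}$. Then it uses*

1. *$\Omega(n^{1/d}/d^4)$ bits if $p\le d/2-\sqrt d-1$;*
2. *$\Omega(n/d^5)$ bits if $p\le d/4-\sqrt d$.*

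For linear programming the upper and lower bounds meet at every number of passes.

**Theorem 3.** *Consider feasible linear programs in $d\ge2$ variables, with a known objective and bounding box, whose $n$ constraints arrive in random order.*

1. *There is a $p$-pass algorithm that stores $\mathrm{poly}(d,p,\log n,1/\delta)$ constraints and finds an exact optimum with probability at least $\pi(d,p)-\delta$.*
2. *For fixed $d,p,\delta$, every $p$-pass algorithm that finds the optimal value with probability at least $\pi(d,p)+\delta$ uses $\Omega(n^{1/(d-1)})$ bits. This holds for integer coefficients of $O(d\log n)$ bits.*

With three variables, for example, the limiting success probabilities after one, two and three passes are $1/6$, $5/6$ and $1$.

The space in Theorem 1 is exponential in $d$, as it is in [24]. For the logistic loss we remove this dependence at the price of a logarithmic factor in the passes.

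**Theorem 4.** *Let $\epsilon,\delta\in(0,1/2]$. For the logistic loss, Problem 1 can be solved on a randomly ordered stream with probability $1-\delta$ in $O(d\log(d/\epsilon))$ passes. The space and the time per point are $\mathrm{poly}(d,\log\frac{n\Delta}{\epsilon\delta})$.*

The function $\pi$ arises as follows. The optimum of a linear program is determined by $d$ constraints. A tiny part of a random stream suffices to describe a small set of constraints that contains one of those still missing. The algorithm then has to wait for that constraint to come by, which takes a uniformly distributed fraction of a pass. In the worst case there are $d$ such waits, and no algorithm can overlap them.

### Related Work

**Classification for Data Streams.** Following [24], Munteanu, Schwiegelshohn, Sohler and Woodruff [21] introduced a parameter $\mu$ that grows as the data approach separability. Coresets and sketches of size polynomial in $\mu$ and $d$ are known [20, 21, 26], and a polynomial dependence on $\mu$ is necessary for such summaries [12, 26]. On unrestricted data one can run a cutting plane method with one pass per gradient, but the number of passes then grows with $\log(n\Delta)$. Kane, Livni, Moran and Yehudayoff [16] proved that deterministic protocols with polylogarithmic communication need $\tilde\Omega(\log n)$ rounds to separate adversarially partitioned points in the plane.

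**Linear Programming.** Improving on Chan and Chen [8], Assadi, Karpov and Zhang [2] solve linear programs in any order with $O(dr)$ passes and $n^{1/r}\mathrm{poly}(d,\log n)$ space. For polylogarithmic space this is $O(d\log n/\log\log n)$ passes. Çekirge, Gay and Woodruff [5] obtain pass bounds independent of $n$ for additive approximations and for data with a margin. We are not aware of earlier algorithms, in any stream order, that solve Problem 1 or exact linear programming in fixed dimension with constantly many passes and polylogarithmic space.

**Random Order.** The model goes back to Munro and Paterson [19]. For the median, random order reduces the number of passes to $O(\log\log n)$ [15]. Pointer chasing with randomly allocated inputs was studied in [6, 7], for error probabilities that shrink with the number of passes. Lemma 1 adapts the argument of Nisan and Wigderson [23] to obtain the exact success probability.

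**Techniques.** Algorithm 1 builds on Clarkson's reweighting method [9] and the sampling lemma of Gärtner and Welzl [13]. It represents weights implicitly, as in [2]. Theorem 1 also uses the decomposition of the loss into halfspace counts from [24], the reduction to few violated constraints [1, 18], and Clarkson–Shor counting [10]. Theorem 4 uses online leverage scores [11], sensitivities [17], and the approach to quantitative Helly theorems [4] through John's theorem [22].

## 2 Preliminaries

We assume $n,\Delta\ge2$, that both are known, and that the output of an algorithm is determined by its final memory state. Copies of a point are distinct items, which the algorithm tells apart by their positions. An offset for the hyperplane costs one more dimension. We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its unit ball, and $t_+:=\max(t,0)$. By Hoeffding's inequality,
$$\pi(m,m/2-\sqrt m)\le e^{-2},\qquad \pi(m,m/2+\sqrt m)\ge1-e^{-2}.\tag{1}$$

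Our algorithms use the random order only through the following observation.

**Fact 1.** An algorithm can give the items independent *tags* from any distribution on a finite ordered set, such that the stream is sorted by tag. It needs one counter per possible tag.

Indeed, it draws $n$ independent values, keeps only their multiplicities, and assigns them to the positions in increasing order. As the order of the items is uniform, their tags are independent. For uniform tags in $\{1,\dots,Q\}$, we call the $Q$ resulting parts of the stream *segments*.

**Fact 2.** If $Y$ is a sum of independent variables in $[0,b]$ and $0<\epsilon\le1$, then Bernstein's inequality gives
$$\mathbb P\big[|Y-\mathbb EY|>\epsilon\,\mathbb EY+h\big]\le2e^{-\epsilon h/(3b)}.$$
Moreover, given $M$ linear inequalities in $\mathbb R^d$, the set of those violated by $w$ takes at most $(M+1)^d$ values as $w$ varies.

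**Fact 3.** A feasible system of non-strict linear inequalities in $\mathbb R^d$ has a subsystem of at most $d$ inequalities, called a *basis*, with the same minimum-norm solution. The same holds for the lexicographically smallest minimizer of a linear function in a fixed box.

This is Helly's theorem applied to the inequalities and the convex set of strictly better solutions. For Theorem 4 we use two cutting plane methods as black boxes. Both run in polynomial time.

**Fact 4.**

(a) Let $K\subseteq R\mathbb B$ be convex and contain a ball of radius $r$. The shallow-cut ellipsoid method [14, Section 3.3] maintains an ellipsoid $o+E\supseteq K$ with center $o$. It makes a step whenever it is given a halfspace that contains $K$ but not all of $o+E/(d+1)$. At most $\mathrm{poly}(d,\log(R/r))$ steps are possible.

(b) Vaidya's method [25] queries $O(d\log(d/r))$ points. If each query is answered by a halfspace with the query on its boundary, then the intersection of $\mathbb B$ with the answers contains no ball of radius $r$.

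## 3 Lower Bounds for Classification in Random Order

We reduce from pointer chasing.

**Definition 1** (Pointer System)**.** A pointer system of depth $m$ has layers $V_0=\{v_0\},V_1,\dots,V_m$. Each node of $V_0,\dots,V_{m-2}$ has $N$ children in the next layer, and each node of $V_{m-1}$ has $N'$ children. Different nodes may share children. Every node outside $V_m$ independently points to a uniformly random child, which defines a path $v_0,\dots,v_m$. The stream contains one item for each such node, determined by the node and its pointer, and possibly further fixed items.

**Lemma 1.** *Let $0<\delta<1$ and $s+\log_2N\le\delta^3N/(16pm^3)$. An algorithm with $p$ passes over a randomly ordered stream and $s$ bits of memory outputs $v_m$ with probability at most*
$$\pi(m,p)+\frac{1-\pi(m,p)}{N'}+\delta.$$

*Proof.* Generate the order by giving the items independent uniform time stamps in $[0,1)$. Let $Q:=\lceil2m/\delta\rceil$, and let player $j$ own the items with stamps in $[\frac{j-1}Q,\frac jQ)$.

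The players take turns cyclically, write on a blackboard, and keep track of a current node, initially $v_0$. A player who owns the current node starts the turn by announcing its pointer, and the current node advances. The protocol stops if the new node is in $V_m$. It also stops if the new node has the same owner, which we call a *collision*. Unless the protocol has stopped, in each of the first $pQ$ turns the player then runs the algorithm on the player's items and announces its memory state. In later turns only pointers are announced.

The path is independent of the stamps. Hence the stamps $\theta_0,\dots,\theta_{m-1}$ of $v_0,\dots,v_{m-1}$ are independent and uniform, and so are $U_1:=\theta_0$ and $U_{i+1}:=(\theta_i-\theta_{i-1})\bmod1$. A collision has probability at most $m/Q\le\delta/2$. Without a collision, the last pointer is announced within the first $pQ$ turns exactly if $\sum_iU_i<p$. This has probability at most $\pi(m,p)$. It remains to show that the last pointer is nearly uniform just before it is announced.

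Fix the stamps and the coins of the algorithm. Let $\Pi_i$ be the transcript just before the pointer of $v_i$ is announced, or the whole transcript if the protocol stops earlier. Let $e_i$ be the expected total variation distance from uniform of the pointer of $v_i$ given $\Pi_i$, where runs that stop earlier count as $0$. Given a transcript, the inputs of the players are independent, and a player's input distribution changes only when that player speaks. In particular $e_0=0$.

Let $i\le m-2$. For a child $c$ of $v_i$, let $t_c$ be the distance from uniform of the pointer of $c$ given $\Pi_i$. If $v_{i+1}=c$ and there is no collision, the owner of $c$ is silent between $\Pi_i$ and $\Pi_{i+1}$. The distance given $\Pi_{i+1}$ is then still $t_c$. Therefore
$$e_{i+1}\le\mathbb E\sum_c\mathbb P[v_{i+1}=c\mid\Pi_i]\,t_c\le e_i+\mathbb E\,\frac1N\sum_ct_c .$$

The entropy of $\Pi_i$ is at most $H:=pQs+m\log_2N$. This bounds the expected relative entropy of all pointers given $\Pi_i$ with respect to their prior. The prior is a product measure, so $H$ also bounds the expected sum of the relative entropies of the single pointers. By the inequalities of Pinsker and Jensen, $\mathbb E\frac1N\sum_ct_c\le\sqrt{H/N}$. Our assumption gives $H\le3\delta^2N/(16m^2)$, and so $e_{m-1}\le m\sqrt{H/N}\le\delta/2$.

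If the last pointer is announced after turn $pQ$, then $\Pi_{m-1}$ determines the output. The output is then correct with conditional probability at most $1/N'$ plus the distance from uniform. Adding up the cases proves the lemma. □

*Proof of Theorem 2.* We use systems with $N'=2$ and $V_m=\{+,-\}$. To each node $v$ we assign a linear form $g_v$ in the coordinates of $w$, which we name $w_0$, $u$ or $u_i$, and $z_1,\dots,z_m$. Set $g_{v_0}:=0$ and $g_\pm:=\pm z_m$. For the layers $1\le i<m$ we use one of two constructions.

*Tree.* Let $V_i=\{1,\dots,N\}^i$, where the children of a string are its extensions. For $\alpha\in V_i$ set
$$t_\alpha:=\sum_{j\le i}\alpha_j(4N)^{m-1-j},\qquad g_\alpha:=z_i-2t_\alpha u+t_\alpha^2w_0 .$$
This uses $m+2$ coordinates and at most $2N^{m-1}$ items. Given the path, put $w_0=1$, $u=t_{v_{m-1}}$ and $z_i=u^2-(u-t_{v_i})^2$. Then $g_\alpha=(u-t_\alpha)^2-(u-t_{v_i})^2$. The numbers $t_\alpha$ of layer $i$ are at least $(4N)^{m-1-i}$ apart, and $u$ is within a third of this distance from $t_{v_i}$. Hence $g_\alpha=0$ on the path, and off the path $g_\alpha$ is an integer in $[1,G]$, where $G:=(4N)^{2m}$.

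*Shared children.* Let $V_i=\{(i,a):1\le a\le N\}$, where all nodes of a layer are children of all nodes of the previous one. Set $g_{(i,a)}:=z_i-2au_i+a^2w_0$. This uses $2m$ coordinates and at most $mN$ items. For $v_i=(i,a_i)$ put $w_0=1$, $u_i=a_i$ and $z_i=a_i^2$. Again the forms vanish on the path and lie in $[1,G]$ off it, now with $G:=N^2$.

In both cases let $M:=4G$. If $v$ points to $c$, its item is the coefficient vector of $Mg_v-g_c$. This point has integer coordinates of size $n^{O(1)}$, and it is classified correctly if and only if
$$g_c(w)<Mg_v(w).\tag{2}$$

The points are separable. Start from the assignment above and decrease $z_i$ by $\eta_i:=\frac12(2M)^{i-m}$ for $1\le i<m$. Choose $z_m=\pm\frac12$ so that $g_{v_m}=-\frac12$. On the path, (2) holds because $g_{v_1}<0$ and $\eta_{i+1}>M\eta_i$. Off the path it holds because $Mg_v\ge M/2>G\ge g_c$. We pad the stream to length $n$ with points expressing $w_0>0$.

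Conversely, (2) implies by induction that every separating hyperplane has $g_{v_i}(w)<0$ for all $i\ge1$. The sign of $z_m$ therefore reveals $v_m$.

For the first claim take the tree with $m=d-2$ and $N=\lfloor(n/2)^{1/(m-1)}\rfloor$. For the second take shared children with $m=\lfloor d/2\rfloor$ and $N=\lfloor n/m\rfloor$. In both cases $p\le m/2-\sqrt m$. With $\delta=0.09$, the bound of Lemma 1 is less than $2/3$ by (1). Hence $s=\Omega(N/d^4)$. □

*Proof of Theorem 3, part 2.* Use the complete $N$-ary tree of depth $m=d$, so that $N'=N$. We give the nodes of each layer distinct integer values. Let $\mathrm{val}(b):=b$ in layer $1$. For $\alpha\in V_i$ with $1\le i<d$ and $1\le b\le N$ define
$$\Phi_i(u):=2N\sum_{\beta\in V_i}(u-\mathrm{val}\,\beta)_+,\qquad\mathrm{val}(\alpha b):=\Phi_i(\mathrm{val}\,\alpha)+b.$$
Between consecutive values of layer $i$ the function $\Phi_i$ grows by at least $2N$, so the new values are distinct. All values have $O(d^2\log N)$ bits. The affine function
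$$A_\alpha(u):=N(u-\mathrm{val}\,\alpha)+2N\sum_{\beta\in V_i:\ \mathrm{val}\,\beta<\mathrm{val}\,\alpha}(u-\mathrm{val}\,\beta)$$
is increasing, agrees with $\Phi_i$ at $\mathrm{val}\,\alpha$, and satisfies
$$A_\alpha(u)\le\Phi_i(u)-N|u-\mathrm{val}\,\alpha|.\tag{3}$$

The root with pointer $b$ contributes the constraint $u_1\ge b$. A node $\alpha\in V_i$ with pointer $b$ contributes $u_{i+1}\ge A_\alpha(u_i)+b$. We pad with copies of $u_1\ge0$ and minimize $u_d$ over a box containing all values.

By (3), the point with $u_i=\mathrm{val}(v_i)$ is feasible. By induction along the path, every feasible point has $u_i\ge\mathrm{val}(v_i)$. The optimal value is thus $\mathrm{val}(v_d)$, which reveals $v_d$. Now apply Lemma 1 with $\delta/3$ and $N=\lfloor(n/2)^{1/(d-1)}\rfloor\ge3/\delta$. □

## 4 Classification Algorithms for Random Order Streams

### Collecting a Basis

We first treat an abstract problem. It separates the quantity that governs the space from the one that governs the passes.

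**Definition 2** (Violator Map)**.** A violator map assigns to every $S\subseteq X$ a set $V(S)\subseteq X\setminus S$, such that membership of $x$ in $V(S)$ can be decided from $x$ and $S$. It has *width* $D\ge1$ if every $S$ contains at most $D$ items $x$ with $x\in V(S\setminus\{x\})$.

The goal is to find a set $S$ whose violators avoid an unknown set $B$ of at most $m$ items. Let
$$\Lambda:=\lceil\log_2n\rceil,\qquad Q:=\lceil4m(\Lambda+1)/\delta\rceil,\qquad\theta:=\delta/(4mp),\qquad T:=pQ.$$

**Algorithm 1: Collect**

```
split the stream into Q segments (Fact 1);  S_0 ← ∅
for t ← 1 to T do
    S_t ← S_{t-1}
    for each x ∉ S_{t-1} in the next segment (cyclically) do
        ν_t(x) ← number of i < t with x ∈ V(S_i)
        if ν_t(x) ≥ Λ then add x to S_t
        else add x to S_t with probability θ · 2^(ν_t(x) − Λ)
```

The sets are nested, so it suffices to store each item with the round in which it was added. The count $\nu_t(x)$ is recomputed when $x$ arrives.

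**Lemma 2.** *Let $V$ have width $D$ and let $B\subseteq X$ with $|B|\le m$, both independent of the segments. Algorithm 1 makes $p$ passes. With probability at least $\pi(m,p)-\delta$ it stores $\mathrm{poly}(D,m,p,\log n,1/\delta)$ items, and $V(S_t)\cap B=\emptyset$ for some $t$.*

*Proof.* Define $\nu_t(x)$ for all items by the same formula, and let $\rho_t(x):=\theta\,2^{\min(\nu_t(x),\Lambda)-\Lambda}$. In round $t$, call $x$ *trapped* if $\nu_t(x)\ge\Lambda$, and *free* if it is neither trapped nor in $S_{t-1}$.

*Tags remain nearly uniform.* Let the history $\mathcal H_t$ consist of $S_0,\dots,S_{t-1}$ and the tags of the items trapped before round $t$. Fixing $\mathcal H_t$ fixes all storage probabilities used so far. The event that this history occurs is therefore an intersection of events, one for each item, each depending only on the tag and the coins of that item. So the tags are independent given $\mathcal H_t$.

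Consider an item $x\notin S_{t-1}$ that was free in all earlier rounds. The conditional probability that its tag is $j$ is proportional to $\prod_i(1-\rho_i(x))$, taken over the at most $p$ earlier rounds that read segment $j$. This product lies in $[1-p\theta,1]$. Hence
$$\mathbb P[x\text{ has tag }j\mid\mathcal H_t]\ge\frac{1-p\theta}Q\ge\frac1{2Q}\quad\text{for all }j,\tag{4}$$
and the tag is within total variation distance $p\theta$ of uniform.

*Space.* Condition on $\mathcal H_t$ and on the tags of the items first trapped in round $t$. This determines which trapped items join $S_t$. The free items join independently, and by (4) they do so with probabilities $q_x\ge\rho_t(x)/(2Q)$. For free $x$, the event $x\in S_t$ is independent of $S_t\setminus\{x\}$. Thus
$$\sum_{x\text{ free}}q_x\,\mathbb P[x\in V(S_t)]\le\sum_{x\text{ free}}\mathbb P\big[x\in S_t\text{ and }x\in V(S_t\setminus\{x\})\big]\le D.$$

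Let $A_t:=\sum_{x\in X}\rho_t(x)$. Then $A_1\le1$, and $A_{t+1}-A_t$ is the sum of $\rho_t(x)$ over the free items in $V(S_t)$. Its expectation is at most $2QD$, so $\mathbb EA_T\le2QDT$. At most $A_T/\theta$ items are ever trapped. In expectation, at most $T\cdot\mathbb EA_T$ items are stored while free. By Markov's inequality, with probability at least $1-\delta/4$,
$$|S_T|\le8QDT(T+1/\theta)/\delta.$$
We abort the algorithm if this bound is exceeded, and analyze the passes without the abort.

*Passes.* Suppose $b\in B$ is first trapped in round $t$. Its *waiting time* is the number of rounds from $t$ up to and including the next one that reads its segment. It lies in $\{1,\dots,Q\}$, and $b$ is stored at its end.

List the waiting times in the order in which the items of $B$ are trapped, breaking ties in a fixed way. Complete the list to $W_1,\dots,W_m$ with independent uniform variables. By (4) and the conditional independence of the tags, each $W_j$ is within distance $p\theta$ of uniform given its predecessors. The whole list is therefore within distance $mp\theta=\delta/4$ of $(\lceil QU_1\rceil,\dots,\lceil QU_m\rceil)$.

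Suppose that for every $t\le T$ there is some $b\in V(S_{t-1})\cap B$. Then $\nu_t(b)$ has just increased. If it is still below $\Lambda$, we charge round $t$ to this increase, which happens fewer than $\Lambda$ times for each $b$. Otherwise $b$ is trapped and not yet stored, so round $t$ belongs to its waiting time. Hence
$$pQ\le m\Lambda+\sum_jW_j.$$
This has probability at most $\delta/4+\mathbb P[\sum_jU_j\ge p-m(\Lambda+1)/Q]$. The density of $\sum_jU_j$ is at most $1$, so the probability is at most $1-\pi(m,p)+\delta/2$. □

*Proof of Theorem 3, part 1.* Let $u(S)$ be the lexicographically smallest optimum subject to $S$, and let $V(S)$ be the set of constraints that it violates. A constraint $x\in S$ with $x\in V(S\setminus\{x\})$ belongs to every basis of $S$, so $V$ has width $d$. Apply Lemma 2 with a basis $B$ of $X$. If $V(S_t)\cap B=\emptyset$, then $u(S_t)$ satisfies $B$ and is no worse than $u(X)=u(B)$. Hence $u(S_t)=u(S_T)=u(X)$. □

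### From Constraints to Losses

A sum of losses has no basis of size $d$. We will construct a system of constraints that has one, and whose solution has nearly optimal loss. The algorithm cannot identify this system, but that only increases the width.

Call $G$ a *staircase loss* with $J$ steps if, for some $a_j>0$ and thresholds $t_j$,
$$G(w)=\sum_{j=1}^Ja_j\,|\{x\in X:\langle w,x\rangle<t_j\}|.$$

**Lemma 3.** *Let $G$ be a staircase loss, let $\tau>0$ with $\tau\ge\min G$ be given, and let $p\le d$ and $\epsilon\le1/2$. There is a $p$-pass algorithm that stores $(dJ\log n/(\epsilon\delta))^{O(d)}$ points and outputs a list of that many vectors. With probability at least $\pi(d,p)-\delta$, one of them satisfies $G(w)\le\min G+8\epsilon\tau$.*

*Proof.* *Sampling constraints.* Let
$$\kappa:=\Big\lceil3J\epsilon^{-2}\ln\frac{4(nJ+1)^d}\delta\Big\rceil,\qquad q_j:=\min(1,\kappa a_j/\tau).$$
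Give each point an independent uniform rank $r(x)\in[0,1]$. Call the constraint $\langle w,x\rangle\ge t_j$ *active* if $r(x)\le q_j$. Only the position of $r(x)$ among the $q_j$ matters. We realize it by Fact 1 as a second component of the tag, independent of the segment.

Let $\hat G(w)$ be the sum of $a_j/q_j$ over the active constraints violated by $w$. Its expectation is $G(w)$. The steps with $q_j=1$ are deterministic, and the others contribute at most $J\tau/\kappa$ per point. By Fact 2, with probability at least $1-\delta/2$,
$$|\hat G(w)-G(w)|\le\epsilon(G(w)+\tau)\quad\text{for all }w.\tag{5}$$
Fix ranks for which (5) holds.

Let $w^*$ minimize $G$, and let $K^*$ be the set of active constraints that it violates. We have $\hat G(w^*)\le2\tau$ and $a_j/q_j\ge\tau/\kappa$, so $|K^*|\le k:=2\kappa$. Write $C(S)$ for the active constraints of the points in $S$. Let $w^\circ$ be the minimum-norm solution of the feasible system $C(X)\setminus K^*$.

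Every active constraint violated by $w^\circ$ is in $K^*$, so $\hat G(w^\circ)\le\hat G(w^*)$. By (5), $(1-\epsilon)G(w^\circ)\le G(w^*)+3\epsilon\tau$. This gives first $G(w^\circ)\le5\tau$ and then $G(w^\circ)\le\min G+8\epsilon\tau$. It remains to find a list containing $w^\circ$.

*The violator map.* A *$k$-candidate* of $S$ is the minimum-norm solution of a feasible system obtained from $C(S)$ by deleting at most $k$ constraints. There are at most $e(k+1)^d$ of them. To see this, keep each constraint of $C(S)$ with probability $1/(k+1)$. A candidate is the minimum-norm solution of the sample if its basis is kept and the at most $k$ constraints it violates are not. This has probability at least $(k+1)^{-d}/e$, and these events are disjoint for distinct candidates. The candidates can be enumerated through their bases.

Let $V(S)$ consist of the points outside $S$ that have an active constraint violated by some $k$-candidate of $S$. A $k$-candidate of $S\setminus\{x\}$ is a $(k+J)$-candidate of $S$, and it violates at most $k+J$ constraints of $C(S)$. So $V$ has width $e(k+J+1)^{d+1}$.

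Fix a basis of $C(X)\setminus K^*$, and let $B$ be the set of at most $d$ points to which its constraints belong. Run Algorithm 1 with $m=d$ and $\delta/2$, and output the $k$-candidates of all $S_t$.

Suppose that $V(S_t)\cap B=\emptyset$, and let $w$ be the minimum-norm solution of $C(S_t)\setminus K^*$. This is a $k$-candidate of $S_t$. It satisfies the basis constraints of the points in $S_t$ by definition. It satisfies the other basis constraints because their points are not in $V(S_t)$. Since also $\|w\|\le\|w^\circ\|$, we get $w=w^\circ$. Lemma 2 completes the proof. □

*Proof of Theorem 1.* We may assume that $\epsilon$ is below a small constant. For the perceptron loss take $G(w):=|\{x:\langle w,x\rangle<1\}|$. Then $P\le G$, and $\min G=\mathrm{OPT}$ by scaling.

For the logistic loss let $\lambda_0:=0$ and $\lambda_j:=\frac\epsilon n(1+\frac\epsilon3)^{j-1}$. Let $J=O(\epsilon^{-1}\log(n/\epsilon))$ be the first index with $\lambda_J>4n$. Set $a_j:=\lambda_j-\lambda_{j-1}$, and choose rationals $t_j$ of $O(\log(n/\epsilon))$ bits with $\lambda_j\le\varphi(t_j)\le\lambda_{j+1}$. A point with $t_{j+1}\le\langle w,x\rangle<t_j$ contributes $\lambda_j$ to $G$, and between $\lambda_j$ and $(1+\epsilon)\lambda_j$ to $L$. A point with $\langle w,x\rangle\ge t_1$ contributes at most $2\epsilon/n$ to $L$. A point with $\langle w,x\rangle<t_J$ contributes $\lambda_J$ to $G$ and at least that to $L$. Hence $G\le L$, and
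$$L(w)\le(1+\epsilon)G(w)+2\epsilon\quad\text{whenever }G(w)\le4n.$$

For either loss, run Lemma 3 in parallel for all powers of two $\tau$ in $[1,2n]$. One of them satisfies $\min G\le\tau\le\max(1,2\min G)$. With probability at least $\pi(d,p)-\delta$, its list contains a vector of loss at most $\mathrm{OPT}+O(\epsilon)(\mathrm{OPT}+1)$. In one more pass we evaluate all listed vectors up to an additive $\epsilon$ and return the best.

If $X$ is not separable, then $\mathrm{OPT}\ge\ln2$ and the error is multiplicative. If $X$ is separable, the returned loss is below $\ln2$, so no point is misclassified. Rescaling $\epsilon$ and applying (1) gives the theorem. □

### Polynomial Space and Time

A cutting plane method needs many passes only because it starts far from the right position and shape. We find both with $O(d)$ passes. The first ingredient is a Helly-type lemma for sums. It says that dropping terms can enlarge a sublevel set greatly only if the terms carry a constant amount of a total weight $d+1$.

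**Lemma 4.** *Let $f_0,\dots,f_n$ be nonnegative differentiable convex functions on $\mathbb R^d$. Assume that their sum $F$ has bounded sublevel sets and minimum $F^*>0$. Let $\tau\ge2F^*$, and let $z+E_0$ be the ellipsoid of largest volume in $\{F\le\tau\}$, with center $z$. There are weights $\omega_i\ge0$ with sum at most $d+1$ such that, for every index set $Z$ of weight at most $1/4$,*
$$\sum_{i\notin Z}f_i(w)\le\tau\quad\Longrightarrow\quad w\in z+9d\,E_0.$$

*Proof.* After an affine map, the ellipsoid is $\mathbb B$. By John's theorem [3] there are finitely many unit vectors $u_j$ with $F(u_j)=\tau$, and numbers $c_j>0$, such that
$$\sum_jc_ju_j=0,\qquad\sum_jc_ju_ju_j^{\mathrm T}=I,\qquad\sum_jc_j=d.$$
At these contact points $\nabla F(u_j)=s_ju_j$ with $s_j>0$. Let $\ell_{ij}\le f_i$ be the tangent of $f_i$ at $u_j$. Then
$$\sum_i\ell_{ij}(w)=\tau+s_j(\langle u_j,w\rangle-1).\tag{6}$$
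At a minimizer $w^*$ of $F$ this is at most $\tau/2$, so $\tau/s_j\le2(1-\langle u_j,w^*\rangle)$. Therefore $\Theta:=\sum_jc_j\tau/s_j\le2d$.

The vectors $v(w):=(c_j\ell_{ij}(w)/s_j)_{i,j}$ span a space of dimension at most $d+1$. By Auerbach's lemma, this space has a basis of $\ell_1$-unit vectors $b^l$ in which all coefficients of any $v$ are at most $\|v\|_1$ in absolute value. Set $\omega_i:=\sum_{j,l}|b^l_{ij}|$. The weights sum to at most $d+1$, and $\sum_j|v_{ij}|\le\omega_i\|v\|_1$.

Let $Z$ and $w$ satisfy the hypothesis, and write $v=v(w)$. The positive entries with $i\notin Z$ sum to at most $\Theta$. Those with $i\in Z$ sum to at most $\|v\|_1/4$. By (6), all entries together sum to $\Theta-d$. Hence
$$\|v\|_1\le2(\Theta+\|v\|_1/4)-(\Theta-d),$$
which gives $\|v\|_1\le6d$. On the other hand, (6) also gives
$$\|v\|_1\ge\sum_jc_j|\langle u_j,w\rangle|-\Theta-d\ge\|w\|-3d.$$
The last step uses $\|w\|^2=\sum_jc_j\langle u_j,w\rangle^2\le\|w\|\sum_jc_j|\langle u_j,w\rangle|$. Thus $\|w\|\le9d$. □

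The second ingredient extracts a valid cut from a single segment. Write $L_I$ for the logistic loss of a subset $I$. A superscript $(k)$ means that the $k$ largest terms are left out.

To work with rational numbers, note that $\varphi(t)=\max_{\alpha\in[0,1]}(\mathrm{Ent}(\alpha)-\alpha t)$, where $\mathrm{Ent}$ is the binary entropy in nats. Given $q$ and $\xi>0$, round the maximizing $\alpha$ at $t=\langle q,x\rangle$, and round its entropy down. This yields a rational affine function $\ell_x$ that is at most $\varphi(\langle\cdot,x\rangle)$ everywhere and within $\xi$ of it at $q$. Its coefficients are at most $\Delta$ in absolute value. We call it a *$\xi$-tangent* at $q$.

**Lemma 5.** *Split the stream into $T$ segments and let $R\ge1$. There is $k=\mathrm{poly}(d,T,\log\frac{n\Delta R}\delta)$ such that the following holds with probability $1-\delta$, simultaneously for all segments $I$ and all rational $q$. One scan of $I$ computes an affine function $A$ with*
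$$A(w)\le L(w)+1\ \text{ for }\|w\|\le R,\qquad A(q)\ge L^{(k)}(q)/6-1.$$
*The space and the time per point are polynomial in $d$, $\log\frac{n\Delta RT}\delta$ and the bit length of $q$.*

*Proof.* By Fact 2 there is an integer $h=O(d\log n+\log(T/\delta))$ such that, with probability $1-\delta$, every segment $I$ and every intersection $Y$ of $X$ with an open halfspace satisfy
$$\frac{|Y|}{2T}-h\le|Y\cap I|\le\frac{3|Y|}{2T}+h.$$
We have $L_I^{(h)}(w)=\int_0^\infty\big(|\{x\in I:\varphi(\langle w,x\rangle)>t\}|-h\big)_+dt$. So for all $w$ and all integers $H\ge0$,
$$L_I^{(h)}(w)\le\frac{3L(w)}{2T},\qquad L_I^{(H)}(w)\ge\frac{L^{(2T(h+H))}(w)}{2T}.\tag{7}$$

Let $\xi:=1/(nT)$ and $\zeta:=1/(T(1+R))$. Write the $\xi$-tangents at $q$ as $\ell_x(w)=\langle a_x,\bar w\rangle$, where $\bar w:=(1,w)$. We maintain a $(d+1)\times(d+1)$ matrix $M$, initially $\zeta^2$ times the identity. When $x\in I$ arrives, choose the largest $\lambda_x\in\{1,\frac12,\frac14,\dots\}$ with
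$$\lambda_x^2\,a_x^{\mathrm T}M^{-1}a_x\le\frac1{4h^2},$$
and add $\lambda_x^2a_xa_x^{\mathrm T}$ to $M$. At the end, return $A:=\frac T3\sum_{x\in I}\lambda_x\ell_x$.

For the upper bound, fix $w$ and let $v_x:=\lambda_x\ell_x(w)$. By Cauchy–Schwarz with the matrix $M$ at the arrival of $x$,
$$|v_x|\le\frac{\sqrt{\bar w^{\mathrm T}M\bar w}}{2h}\le\frac{\zeta\|\bar w\|+\|v\|_1}{2h}.$$
Use this bound for the $h$ points of $I$ with the largest loss, and $v_x\le\varphi(\langle w,x\rangle)$ for the others. Then $\sum_x(v_x)_+\le L_I^{(h)}(w)+\frac12(\zeta\|\bar w\|+\|v\|_1)$. Therefore
$$\sum_xv_x=2\sum_x(v_x)_+-\|v\|_1\le2L_I^{(h)}(w)+\zeta\|\bar w\|,$$
and (7) gives $A(w)\le L(w)+1$ for $\|w\|\le R$.

For the lower bound, each point with $\lambda_x<1$ multiplies $\det M$ by more than $1+1/(16h^2)$. Comparing the initial and final determinants, there are at most $H=O(h^2d\log(nd\Delta/\zeta))$ such points. Hence $\sum_x\lambda_x\ell_x(q)\ge L_I^{(H)}(q)-n\xi$. Now (7) gives the claim with $k:=2T(h+H)$. □

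*Proof of Theorem 4.* *Bounding the domain.* Take $w'$ with $L(w')\le\mathrm{OPT}+\epsilon/2$, and let $b_x:=\min(\langle w',x\rangle,\ln(2n/\epsilon))$. Since $L(w')\le n$, we have $b_x\ge-n$. The system $\langle w,x\rangle\ge b_x$, $x\in X$, is feasible. By Cramer's rule it has a solution of norm at most a known integer $R_0=(nd\Delta/\epsilon)^{O(d)}$. Every solution has loss at most $\mathrm{OPT}+\epsilon$. Define
$$f_0(w):=1+\epsilon\|w\|^2/R_0^2,\qquad F:=f_0+L.$$
Then $1\le F^*\le\mathrm{OPT}+1+2\epsilon$. It suffices to find $w$ with $F(w)\le(1+\epsilon)F^*+\epsilon$. Such a vector has $L(w)\le(1+\epsilon)\mathrm{OPT}+O(\epsilon)$, and we conclude as in Theorem 1.

We try $O(\log n)$ powers of two $\tau$ in parallel, and discard any run that fails or exceeds its step bound. Consider the run with $2F^*\le\tau<4F^*$. The set $K:=\{F\le\tau\}$ lies in a ball of radius $R:=\lceil R_0\sqrt{\tau/\epsilon}\rceil$. Since $\tau-F^*\ge1$, it contains a ball of radius $r=1/\mathrm{poly}(nd\Delta R)$ around the minimizer. Choose a polynomially bounded $T$ larger than the number of steps in Fact 4(a), and assume the event of Lemma 5. This event covers all queries, so the segments can be reused in every pass.

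*Finding the shape.* Start with $S=\emptyset$ and perform $4(d+1)$ phases of two passes each.

In the first pass of a phase, run the shallow-cut method for $K$ from the start, using one segment per step. For the current ellipsoid $o+E$, compute a rational matrix $W$ with $W\mathbb B\subseteq E\subseteq2W\mathbb B$. For each of the $2d$ points $q=o\pm We_j/(d+1)$, compute two affine functions:

- the function $A$ of Lemma 5;
- a function $A'\le f_0+L_S$ that is within $1$ of $f_0+L_S$ at $q$.

Both are at most $F$, hence at most $\tau$, on $K$. If one of them exceeds $\tau$ at its point $q$, it yields a shallow cut, and we make a step. By Fact 4(a), before the pass ends we reach an ellipsoid at which none does. We record it. Since $\tau\ge2$, each of its $2d$ points satisfies
$$f_0(q)+L_S(q)+L^{(k)}(q)\le(\tau+1)+6(\tau+1)\le11\tau.\tag{8}$$

In the second pass, collect for each of these points the $k$ items of largest loss. Let $Z$ be the set of collected items outside $S$, and add it to $S$. By (8), $f_0(q)+L_{X\setminus Z}(q)\le11\tau$ at all $2d$ points.

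Apply Lemma 4 to $F$ at level $11\tau$. The sets $Z$ of the $4(d+1)$ phases are disjoint, so one of them has weight at most $1/4$. In that phase, all points $o\pm We_j/(d+1)$ lie in $z+9dE_0$. Taking differences gives $We_j\in9d(d+1)E_0$. Since $\mathbb B\subseteq\sqrt d\,\mathrm{conv}(\pm e_j)$, we obtain
$$z+\frac{W\mathbb B}{18d^{5/2}}\subseteq z+E_0\subseteq\{F\le44F^*\}.$$
Shrink this ellipsoid towards the minimizer of $F$ by the factor $\epsilon/44$. By convexity, $F\le(1+\epsilon)F^*$ on the result, which therefore lies in $K\subseteq o+2W\mathbb B$. In the coordinates $y$ given by $w=o+2Wy$, it is a ball of radius $\Omega(\epsilon d^{-5/2})$ inside $\mathbb B$.

*Finishing.* For every recorded ellipsoid of every run, execute Vaidya's method in the corresponding coordinates, all in parallel. This takes $O(d\log(d/\epsilon))$ queries each. For a query $q$, one pass sums tangents to obtain an affine function $A\le F$ with $A(q)\ge F(q)-\epsilon$. If $A$ is constant, then $A(q)\le F^*$ and this execution stops. Otherwise we answer with $\{w:A(w)\le A(q)\}$.

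Suppose that all queries for the good ellipsoid had $A(q)>(1+\epsilon)F^*$. Then all answers would contain the ball found above, contradicting Fact 4(b). So the query with the smallest value $A(q)$, over all executions, satisfies $F(q)\le(1+\epsilon)F^*+\epsilon$.

Each run stores at most $8d(d+1)k$ points, and $k$, $T$ and all bit lengths are $\mathrm{poly}(d,\log\frac{n\Delta}{\epsilon\delta})$. □

## 5 Conclusion and Discussion

In fixed dimension, a random order makes unrelaxed linear classification feasible in polylogarithmic space. The price is $d/2\pm O(\sqrt d)$ passes. For linear programming, the entire trade-off between passes and success probability is the distribution function of a sum of $d$ uniform waiting times. The one-pass obstacle of [24] corresponds to a chain of two such waits, which fits into a single pass only half of the time.

Three gaps remain. First, with space polynomial in $d$, our bounds for logistic regression differ by a factor $O(\log(d/\epsilon))$, and we have no analogue of Theorem 4 for the perceptron loss on non-separable data. Second, between $d/4$ and $d/2$ passes we show that polynomial space in $n$ is needed, but we do not determine the exponent. Third, our algorithms assume a uniformly random order without deletions, and it would be useful to know how much shuffling they really require.
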